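\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\STAT}{\mathrm{STAT}}
\newcommand{\FIXED}{\mathrm{FIXED}}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}

\begin{document}

\title{Tight Bounds for Non-Adaptive Black-Box Packing Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hoefer and Kesselheim turn any $\psi$-approximation algorithm for a downward-closed allocation problem with $n$ single-parameter bidders into a universally truthful auction. They call the algorithm once and lose a further factor of $O(\log n)$ in social welfare. We determine how far this loss can be reduced when the algorithm is the only access to the problem. If it accepts weights, one call suffices for a universally truthful auction with loss $O(\log n/\log\log n)$. Our main result is a matching lower bound. For fixed $\delta\in(0,1)$ and $n^{\delta-1}\le\psi\le1-7/\log n$, every truthful reduction with at most $2^{\psi n^{1-\delta}}$ non-adaptive calls loses $\Omega(\log n/\log\log n)$. With at most $n^{1-\delta}$ adaptive calls the loss is $\Omega(\min\{1/\psi,\log n/\log\log n\})$, which is again tight for $\psi\le1/\log n$. Both lower bounds hold even if only Bayesian truthfulness for a known i.i.d.\ prior is required. If the algorithm accepts no weights, the original factor of $\log n$ is optimal in the same range.
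\end{abstract}

\section{Introduction}

Interference between wireless devices is described by many different models, and each has its own allocation algorithms. A seller of spectrum licenses would like to reuse these algorithms without studying their internals. Usually they cannot be run directly on the bids, because an approximation algorithm may reject a bidder who would have won with a lower bid. What is needed is a \emph{black-box reduction}, which builds a truthful mechanism from calls to the algorithm.

Hoefer and Kesselheim~\cite{HK} gave a simple reduction of this kind. It samples some bidders, derives a random price from their bids, and runs the algorithm once on the other bidders who accept this price. The only requirement is that subsets of feasible winner sets are feasible. If the algorithm always obtains a $\psi$-fraction of the optimum, the mechanism obtains an $\Omega(\psi/\log n)$-fraction. We say that its \emph{loss} is $O(\log n)$. One of their main arguments for this design is that it avoids the long sequences of oracle calls made by ellipsoid-based methods. This raises the question of how much welfare such a saving must cost.

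\paragraph{Our Contribution}
We answer this question for reductions that learn about feasibility only from the algorithm. In all lower bounds, $\delta\in(0,1)$ is fixed and $n^{\delta-1}\le\psi\le1-7/\log n$.

First, the loss can be reduced to $O(\log n/\log\log n)$ if the algorithm solves the weighted problem (Theorems~\ref{thm:truthful} and~\ref{thm:upper}). The mechanism is still universally truthful and still makes a single call.

Second, this is optimal among non-adaptive reductions with up to $2^{\psi n^{1-\delta}}$ calls (Theorem~\ref{thm:nonadaptive}). The bound holds even if the values are i.i.d.\ from a known distribution, only Bayesian truthfulness is required, and the feasible sets form a matroid. Hence, for these reductions, universal truthfulness costs only a constant factor more than Bayesian truthfulness.

Third, adaptive reductions with up to $n^{1-\delta}$ calls lose $\Omega(\min\{1/\psi,\log n/\log\log n\})$, again under Bayesian truthfulness (Theorem~\ref{thm:adaptive}). For $\psi\le1/\log n$, one call is therefore as good as $n^{1-\delta}$ adaptive calls, up to a constant factor. For constant $\psi$ this adaptive bound is only a constant.

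Fourth, the improvement needs weights. The mechanism of~\cite{HK} uses only an algorithm for maximizing the number of winners. A short example shows that its loss is optimal for this interface, even without incentives and with $2^{\psi n^{1-\delta}}$ adaptive calls (Theorem~\ref{thm:unweighted}).

The idea behind the main lower bound is as follows. There are $L\approx\log n/\log\log n$ scales of values, and they contribute equally to the optimum. Every bidder has a hidden label that names one scale. The algorithm ranks the bidders by weight, cuts the ranking into one window per scale, and serves almost only bidders whose window matches their label. We show that this rule is nearly optimal. Now suppose that a mechanism collects a fraction $y_j$ of the welfare that such an answer offers on scale $j$. By monotonicity, it must serve bidders with label $j$ at least as often when they have the highest possible value. As it does not know the labels, it has to place about a $y_j$-fraction of \emph{all} highest bidders in window $j$. The windows are disjoint, so $\sum_jy_j=O(1)$.

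\paragraph{Related Work}
The closest positive results are~\cite{HK} and the reduction of Babaioff, Lavi and Pavlov~\cite{BLP}, whose loss is logarithmic in the ratio of the largest to the smallest value. Our mechanism keeps the framework of~\cite{HK}, which takes the combination of sampling, posted prices and a second-price auction from Dobzinski, Nisan and Schapira~\cite{DNS}. Truthfulness in expectation is possible with little or no loss for algorithms that verify an integrality gap~\cite{LS} and for fully polynomial approximation schemes~\cite{DR}. Hartline and Lucier~\cite{HL} obtain Bayesian truthfulness almost without loss from any algorithm. They estimate the allocation curve of each bidder with polynomially many calls, and then make a further call that depends on the estimates. Single-call mechanisms in the sense of~\cite{BKS,WS} start from an algorithm that is already monotone and compute payments for it. For clock auctions, ratios of $O(\log n)$~\cite{CGS} and $O(\log\log k)$ for $k$ maximal feasible sets~\cite{FGGS} are known; see also~\cite{Clock}. There the auctioneer knows the feasible sets.

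On the negative side, Chawla, Immorlica and Lucier~\cite{CIL} prove a polynomial loss for truthfulness in expectation, using constraints that are not downward closed. For downward-closed problems, Suksompong~\cite{Suk} shows limits mainly for preserving the welfare of the algorithm at every single input. Gergatsouli, Lucier and Tzamos~\cite{GLT} treat maximal-in-distributional-range mechanisms and multi-parameter bidders. Recently, Banihashem, Hajiaghayi and Lucier~\cite{BHL} proved an additive loss for truthfulness in expectation, on a prior for which a constant factor is easy to achieve. These bounds allow more adaptive calls than ours, but they do not give a growing loss in the approximation ratio for general truthful mechanisms in our setting. From this line of work we borrow Lemma~\ref{lem:answer} and the method of hiding random sets in the algorithm. Our argument needs monotonicity only on average over the other bids, which is why it applies to Bayesian truthfulness.

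\paragraph{Outline}
Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:upper} presents the mechanism. Section~\ref{sec:nonadaptive} proves the lower bound for non-adaptive reductions, and Section~\ref{sec:adaptive} extends the construction to adaptive ones. We collect consequences in Section~\ref{sec:applications} and conclude in Section~\ref{sec:conclusion}. Unweighted algorithms are treated in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Packing Model}
There is a set $\calN$ of $n$ bidders and a family $\calW\subseteq2^{\calN}$ of feasible winner sets. The family is downward closed and contains all singletons. For weights $x\in\mathbb{R}_{\ge0}^{\calN}$ we write $x(W)=\sum_{i\in W}x_i$ and $\OPT(x)=\max_{W\in\calW}x(W)$. A \emph{$\psi$-instance} is a pair $(\calW,A)$, where the \emph{box} $A$ is a deterministic map with
\[
A(x)\in\calW\qquad\text{and}\qquad x(A(x))\ge\psi\cdot\OPT(x)\qquad\text{for all }x\enspace.
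\]
An \emph{unweighted} box accepts only $x\in\{0,1\}^{\calN}$. Logarithms are binary, and $\lambda=\lceil\log n\rceil$ throughout.

\paragraph{Mechanism Design}
Bidder $i$ has a private value $w_i\ge0$ for winning, submits a bid $b_i$, and has quasi-linear utility. A mechanism is \emph{universally truthful} if bidding $w_i$ is a dominant strategy for every outcome of its coins. It is \emph{truthful in expectation} if this holds on average over the coins. It is \emph{Bayesian truthful} for a product distribution $\calD$ if bidding $w_i$ is optimal on average over the coins and over the other bids, drawn from $\calD$. Each notion implies the next. In a Bayesian truthful mechanism,
\begin{equation}
\label{eq:monotone}
\Pr[\,i\text{ wins}\mid w_i\,]\quad\text{is non-decreasing in }w_i\enspace.
\end{equation}
This follows by adding the incentive constraints of two values~\cite{Mye}. It is the only consequence of truthfulness that our lower bounds use.

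\paragraph{Reductions}
A \emph{reduction} knows $n$, $\psi$ and the prior, if there is one. It receives the bids, flips coins, calls $A$ on weight vectors of its choice, and outputs winners and payments. Its computation is unrestricted, but it has no other access to $\calW$. All calls are counted, including those made in preprocessing. It is \emph{non-adaptive} if its calls depend only on the bids and the coins. The winner set must be feasible in every run on every $\psi$-instance. We call a reduction truthful, in any of the three senses, if it is so on every $\psi$-instance. It has \emph{loss} at most $\rho$ if its expected welfare is always at least $(\psi/\rho)\cdot\OPT(w)$.

The following observation is standard; see, e.g., \cite{GLT,BHL}. It also holds for unweighted boxes.

\begin{lemma}
\label{lem:answer}
In every run, the winner set has at most one element or is contained in an answer received during the run.
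\end{lemma}

\begin{proof}
Let $\calW'\subseteq\calW$ consist of the sets of size at most one and the subsets of the answers received. Let $A'$ agree with $A$ on the calls made and return an optimum of $\calW'$ elsewhere. Then $(\calW',A')$ is a $\psi$-instance on which the same run occurs. Hence the winner set lies in $\calW'$.
\end{proof}

\section{A Universally Truthful Auction with a Single Call}
\label{sec:upper}

Algorithm~\ref{alg:decoy} splits the bidders into a sample $\STAT$, whose members never win, and a set $\FIXED$, whose members face posted prices. It differs from~\cite{HK} in two ways. Every bidder in $\FIXED$ gets her own random price and weight. Moreover, the sampled bidders are passed to the box as decoys, with their weight inflated by $2^d$ with probability $2^{-d-1}$. Each of the about $\log\log n$ choices of $d$ adds the same amount to the expected weight of the optimal set. The box has to collect a $\psi$-fraction of this weight, and it does not know which bidders are decoys.

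We assume $n\ge4$ and set $D=\lfloor\log\lambda\rfloor$ and $T=\lambda+D+1\le2\lambda$. Ties between bidders are broken by index.

\begin{algorithm}[ht]
With probability $1/2$, run a second-price auction for a single winner and stop\;
Put each bidder into $\STAT$ or $\FIXED$ by an independent fair coin\;
If $\STAT$ contains no positive bid, stop without winners\;
Let $i^\circ$ be the highest bidder in $\STAT$, set $\mu:=b_{i^\circ}/2^{\lambda+1}$ and $x:=0$\;
\ForAll{$i\in\STAT\setminus\{i^\circ\}$ with $b_i\ge\mu$}{
 Set $\ell_i:=\lfloor\log(b_i/\mu)\rfloor$ and draw $d\in\{0,1,2,\ldots\}$ with probability $2^{-d-1}$\;
 If $d<D$, set $x_i:=2^{\ell_i+d}$\;
}
\ForAll{$i\in\FIXED$}{
 Draw $t$ uniformly from $\{0,\ldots,T-1\}$ and set $p_i:=\mu\cdot2^{\max\{0,\,t-D+1\}}$\;
 If $b_i\ge p_i$, set $x_i:=2^t$\;
}
Each $i\in A(x)\cap\FIXED$ with $x_i>0$ wins and pays $p_i$; all others pay nothing\;
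\caption{Posted prices with decoys}
\label{alg:decoy}
\end{algorithm}

\begin{theorem}
\label{thm:truthful}
Algorithm~\ref{alg:decoy} is universally truthful.
\end{theorem}

\begin{proof}
Fix all coins, using separate coins for each bidder. The second-price auction is truthful. Otherwise, a bidder in $\STAT$ never wins or pays. A bidder $i\in\FIXED$ has no influence on $p_i$. All bids below $p_i$ give her utility $0$. All other bids lead to one and the same vector $x$, so they all give utility $0$ or they all give utility $w_i-p_i$. In both cases, bidding $w_i$ is optimal.
\end{proof}

For the welfare we condition on the input of the box. A heavily inflated weight is rare among decoys, so a bidder who carries it is correspondingly more likely to be in $\FIXED$.

\begin{theorem}
\label{thm:upper}
On every $\psi$-instance with a weighted box, the winner set $W$ of Algorithm~\ref{alg:decoy} satisfies
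\[
\Ex{b(W)}\ \ge\ \frac{\psi D}{32\,T}\cdot\OPT(b)\ =\ \Omega\left(\frac{\psi\log\log n}{\log n}\right)\cdot\OPT(b)\enspace.
\]
\end{theorem}

\begin{proof}
Let $i^\ast$ be the highest bidder, assume $B=b_{i^\ast}>0$, and let $W^\ast$ be an optimal set. We condition on the event that the second-price auction is not run and $i^\ast\in\STAT$. It has probability $1/4$. Now $\mu=B/2^{\lambda+1}$ is fixed, and the pairs (group of $i$, $x_i$) are independent across bidders. Bidder $i^\ast$ and all bidders with $b_i<\mu$ have weight $0$. Their bids sum to at most $3B/2$.

Consider any other bidder $i$, and let $\ell_i=\lfloor\log(b_i/\mu)\rfloor\in\{0,\ldots,\lambda+1\}$. Her possible positive weights are $2^t$ with $0\le t\le\ell_i+D-1$. For such a $t$ and $d=t-\ell_i$, we have
\[
\Pr[i\in\FIXED,\ x_i=2^t]=\frac1{2T}\enspace,\qquad
\Pr[i\in\STAT,\ x_i=2^t]=\begin{cases}2^{-d-2}&\text{if }d\ge0,\\0&\text{if }d<0.\end{cases}
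\]
Given $x_i=2^t$, the probability of $i\in\FIXED$ is thus $2^d/(2^d+T/2)$ for $d\ge0$ and $1$ for $d<0$. Since $2^d\le\lambda/2\le T/2$, it is at least $2^d/T$ in both cases. By independence, the other weights do not change this probability. With $b_i\ge\mu2^{\ell_i}$ we obtain
\[
b_i\cdot\Pr[i\in\FIXED\mid x]\ \ge\ \frac{\mu\,x_i}{T}\qquad\text{whenever }x_i>0\enspace.
\]
The answer $A(x)$ depends only on $x$. Summing over its members gives
\[
\Ex{b(W)\mid x}\ \ge\ \frac\mu T\cdot x(A(x))\ \ge\ \frac{\psi\mu}{T}\cdot x(W^\ast)\enspace.
\]
Each bidder $i$ considered above has $\Ex{x_i}\ge\sum_{d=0}^{D-1}2^{-d-2}\,2^{\ell_i+d}\ge Db_i/(8\mu)$. Hence the expected welfare given our event is at least $\frac{\psi D}{8T}(\OPT(b)-3B/2)$. Adding the second-price auction, the unconditional expectation is at least
\[
\frac B2+\frac{\psi D}{32\,T}\left(\OPT(b)-\frac{3B}2\right)\ \ge\ \frac{\psi D}{32\,T}\cdot\OPT(b)\enspace.\qedhere
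\]
\end{proof}

\section{Lower Bound for Non-Adaptive Reductions}
\label{sec:nonadaptive}

Fix $\delta\in(0,1)$, let $n$ be sufficiently large in terms of $\delta$, and let $n^{\delta-1}\le\psi\le1-7/\log n$. Define
\[
L^\ast=\left\lfloor\frac{\delta\log n}{7\log\lambda}\right\rfloor=\Theta\left(\frac{\delta\log n}{\log\log n}\right),\qquad
\kappa=1-\frac7\lambda,\qquad a=\left\lfloor\frac\kappa\psi\right\rfloor\ge\frac1{4\psi}\enspace.
\]
The construction has two integer parameters, $1\le L\le L^\ast$ and $1\le h\le2\psi n^{1-\delta}$. We leave them open for now, so that Section~\ref{sec:adaptive} can reuse the lemmas. For $j=1,\ldots,L$ let
\[
z=\lambda^3h,\qquad s=\lambda^2z,\qquad U=\lambda^{2L}s,\qquad
f_j=\lambda^{-2j},\qquad r_j=\frac{U\lambda^j}n,\qquad k_j=nf_jr_j=U\lambda^{-j}\enspace,
\]
and let $r=\sum_jr_j$. Here $U$ is the welfare available on one scale, and $z$ absorbs random fluctuations. We have $L\le\lambda$ and $\lambda^L\le n^{\delta/7}$. Therefore
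\begin{equation}
\label{eq:sparse}
r\ \le\ \frac{2\lambda^{3L+5}h}n\ \le\ 4\psi\lambda^5n^{-4\delta/7}\ \le\ \frac\psi\lambda\enspace.
\end{equation}
In particular $U\le n$, and so $s\le nf_L$.

We need one tail bound. For a binomial variable $Y$ with mean $m$, Bernstein's inequality states that $\Pr[|Y-m|\ge t]\le2\exp(-t^2/(2m+2t/3))$. For $t=m/\lambda+z/3$ the denominator is at most $3\lambda t$, so
\begin{equation}
\label{eq:tail}
\Pr\left[|Y-m|\ge\frac m\lambda+\frac z3\right]\ \le\ \eta:=2\exp\left(-\frac{\lambda^2h}9\right)\enspace.
\end{equation}
Note that $2^h\eta$ decreases faster than every inverse polynomial in $n$, uniformly in $h\ge1$.

\paragraph{Values and Feasible Sets}
Under the prior $\calD_L$ the values are i.i.d. A bidder has value $\lambda^j$ with probability $f_j$ for $j=1,\ldots,L$, and value $1$ otherwise. Let $V=\{i\mid w_i=\lambda^L\}$ be the set of \emph{top bidders}.

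The instance is random and independent of the values. Each bidder independently receives a \emph{label} $\tau(i)$, which equals $j$ with probability $r_j/r$. Independently of the labels, we draw $G\ge a$ independent \emph{pools} $P_1,\ldots,P_G$. A pool contains each bidder independently with probability $r$. We write $P^j$ for the members of pool $P$ with label $j$, so a bidder belongs to $P^j$ with probability $r_j$.

A \emph{layer} of $P$ is a subset of some $P^j$ with at most $k_j$ elements. Let
\[
\calW(P)=\left\{H\cup S_1\cup\dots\cup S_L\ \middle|\ H\subseteq\calN,\ |H|\le s,\ S_j\subseteq P^j,\ |S_j|\le k_j\right\}\enspace.
\]
A feasible set uses any one pool, or the first $a$ pools together:
\[
\calW=\bigcup_{g=1}^G\calW(P_g)\ \cup\ \left\{W_1\cup\dots\cup W_a\mid W_g\in\calW(P_g)\right\}\enspace.
\]
This family is downward closed and contains all singletons.

\begin{lemma}
\label{lem:opt}
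Over the random values, labels and pools, $\Ex{\OPT(w)}\ge LU/(12\psi)$.
\end{lemma}

\begin{proof}
For $g\le a$ and $j\le L$, consider the bidders in $P_g^j$ that have value $\lambda^j$ and lie in no other pool among $P_1,\ldots,P_a$. These $aL$ sets are disjoint. The size of each is binomial with mean $k_j(1-r)^{a-1}$, which is at least $(1-1/\lambda)k_j$ by~\eqref{eq:sparse}. Since $k_j\ge\lambda^2z$, inequality~\eqref{eq:tail} shows that all sizes are at least the respective $k_j/2$ with probability at least $1-aL\eta\ge2/3$. Trimming each set to at most $k_j$ members then gives a feasible union of value at least $aLU/2$. Hence $\Ex{\OPT(w)}\ge aLU/3$.
\end{proof}

\paragraph{Standard Answers}
The \emph{ranking} $\sigma$ of a weight vector lists the bidders by non-increasing weight, with ties broken by index. Its \emph{head} consists of the first $s$ bidders. Let $N_j=\lceil nf_j\rceil$ and $N_{L+1}=0$. The \emph{window} $I_j$ consists of the bidders in positions $N_{j+1}+1,\ldots,N_j$. The windows are disjoint, and the head lies in $I_L$.

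The \emph{standard answer} $R(\sigma,P)\in\calW(P)$ is the union of the head and, for each $j$, the first $k_j$ members of $I_j\cap P^j$. If there are fewer members, it takes all of them.

Given the values, we call $P$ \emph{balanced for $\sigma$} if
\begin{equation}
\label{eq:balanced}
\bigl|\,|X\cap P^j|-r_j|X|\,\bigr|\ \le\ \frac{r_j|X|}\lambda+z
\end{equation}
for every $j$ and every $X$ that is an interval of $\sigma$ or the intersection of such an interval with $V$. These are at most $n^3$ conditions. The notion is used only in the analysis.

A standard answer ignores a bidder outside the head if she is ranked too high for her label. The next lemma shows that this costs very little, because higher labels are much more frequent.

\begin{lemma}
\label{lem:standard}
Let $\sigma$ be the ranking of $x$, and let $P$ and $P'$ be balanced for $\sigma$, possibly with $P=P'$. Then $x(R(\sigma,P))\ge\kappa\cdot x(W)$ for all $W\in\calW(P')$.
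\end{lemma}

\begin{proof}
Write $R=R(\sigma,P)$. The vector $x$ is a non-negative combination of the indicator vectors of the prefixes of $\sigma$. So it suffices to show $|R\cap X|\ge\kappa|W\cap X|$ for every prefix $X$. If $|X|\le s$, then $X\subseteq R$. Otherwise let $m=\sum_jr_j|X\cap I_j|$.

We first bound $|W\cap X|$. By~\eqref{eq:balanced} and $k_j\le r_jN_j$,
\[
|W\cap X|\ \le\ s+Lz+\left(1+\frac1\lambda\right)\sum_jr_j\min\{N_j,|X|\}\enspace.
\]
We have $\min\{N_j,|X|\}=\sum_{\ell\ge j}|X\cap I_\ell|$ and $\sum_{j\le\ell}r_j\le\frac\lambda{\lambda-1}r_\ell$. Thus the sum above is at most $\frac\lambda{\lambda-1}m$. As $Lz\le s/\lambda$, we get $|W\cap X|\le(1+3/\lambda)(s+m)$.

Next, the number of bidders in $X$ that $R$ selects from $I_j\cap P^j$ is
\[
\min\left\{k_j,\ |X\cap I_j\cap P^j|\right\}\ \ge\ \left(1-\frac1\lambda\right)r_j|X\cap I_j|-z\enspace.
\]
Here we used~\eqref{eq:balanced} and $k_j\ge r_jN_j-1$. At most $2r_Ls+z\le3s/\lambda$ of the selected bidders also lie in the head. Consequently,
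\[
|R\cap X|\ \ge\ s-\frac{3s}\lambda+\left(1-\frac1\lambda\right)m-Lz\ \ge\ \left(1-\frac4\lambda\right)(s+m)\enspace.
\]
The claim follows from $1-4/\lambda\ge\kappa(1+3/\lambda)$.
\end{proof}

\paragraph{The Cost of Monotonicity}
We call a run \emph{regular} if its winner set has at most one element, or if there are a ranking $\sigma$ and a pool $P$ balanced for $\sigma$ such that the winner set is contained in $R(\sigma,P)$ or in a layer of $P$. A standard answer to the true values typically has welfare of order $LU$. In contrast, a truthful mechanism with regular runs obtains only $O(U)$.

\begin{lemma}
\label{lem:welfare}
Suppose that $\calW$ is completed by a box to a random $\psi$-instance, such that labels, pools and box are jointly independent of $w\sim\calD_L$. Consider a reduction that is Bayesian truthful for $\calD_L$ and whose run on $w$ is regular with probability at least $1-n^{-4}$. Then on some fixed instance its winner set $W$ satisfies
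\[
\Ex{w(W)}\ \le\ \frac{132\,\psi}L\cdot\Ex{\OPT(w)}\enspace.
\]
\end{lemma}

\begin{proof}
We count the winning top bidders, each relative to the frequency of her label:
\[
\Phi=\sum_{i\in W\cap V}\frac1{r_{\tau(i)}}\enspace.
\]
Consider a regular run. A head or a single bidder contributes at most $s/r_1=nf_L/\lambda$ to $\Phi$. By~\eqref{eq:balanced}, and because the windows are disjoint, the rest of a standard answer contributes at most
\[
\sum_j\frac{|V\cap I_j\cap P^j|}{r_j}\ \le\ \sum_j\left(2|V\cap I_j|+\frac z{r_j}\right)\ \le\ 2|V|+\frac{2z}{r_1}\enspace.
\]
A layer in $P^j$ contributes at most $|V\cap P^j|/r_j\le2|V|+z/r_1$. So $\Phi\le2|V|+nf_L$ in every regular run. In any run, $\Phi\le n/r_1\le n^2$. Since $\Ex{|V|}=nf_L\ge1$, we obtain
\begin{equation}
\label{eq:load}
\Ex\Phi\ \le\ 4nf_L\enspace.
\end{equation}
We now split the winners into two kinds.

\textbf{Case 1: winners with $w_i<\lambda^{\tau(i)}$.} In a regular run, $W\in\calW(P)$ for some pool $P$. So these winners have total value at most $s\lambda^L+\sum_jk_j\lambda^{j-1}\le U+LU/\lambda\le2U$. The other runs add at most $n^{-4}\cdot n\lambda^L\le U$ to the expectation.

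\textbf{Case 2: winners with $w_i\ge\lambda^{\tau(i)}$.} Fix the labels, the pools and the box, and let $y_i=\Pr[i\in W\mid w_i=\lambda^L]$. By~\eqref{eq:monotone}, bidder $i$ wins with probability at most $y_i$ at each of her values. Her expected contribution to this case is therefore at most
\[
y_i\sum_{\ell\ge\tau(i)}f_\ell\lambda^\ell\ \le\ 2y_i\lambda^{-\tau(i)}\ =\ \frac{2U}n\cdot\frac{y_i}{r_{\tau(i)}}\enspace.
\]
Under the same conditioning, the expectation of $\Phi$ is $f_L\sum_iy_i/r_{\tau(i)}$. We sum over $i$ and average over the instance. By~\eqref{eq:load}, this case contributes at most $\frac{2U}{nf_L}\Ex\Phi\le8U$.

Altogether, $\Ex{w(W)}\le11U$. By Lemma~\ref{lem:opt}, the claimed inequality holds on average over the instance, and hence for at least one instance.
\end{proof}

It remains to define a box that has the guarantee $\psi$ on all inputs and forces regular runs.

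\begin{theorem}
\label{thm:nonadaptive}
Fix $\delta\in(0,1)$, let $n$ be sufficiently large, and let $n^{\delta-1}\le\psi\le1-7/\log n$. Consider a non-adaptive reduction with at most $2^{\psi n^{1-\delta}}$ calls that is Bayesian truthful for the i.i.d.\ prior $\calD_{L^\ast}$. There is a $\psi$-instance, in which $\calW$ is a matroid, such that for $w\sim\calD_{L^\ast}$
\[
\Ex{w(W)}\ \le\ \frac{132\,\psi}{L^\ast}\cdot\Ex{\OPT(w)}\ =\ O\left(\frac{\psi\log\log n}{\delta\log n}\right)\cdot\Ex{\OPT(w)}\enspace.
\]
\end{theorem}

\begin{proof}
Take $L=L^\ast$, $h=\lceil\psi n^{1-\delta}\rceil$ and $G=a$. Then $\calW$ is a matroid union of uniform matroids on the sets $\calN$ and $P_g^j$, and hence a matroid. On input $x$ with ranking $\sigma$, the box returns $R(\sigma,P_1)$ if this set has weight at least $\psi\cdot\OPT(x)$. Otherwise it returns an optimal set. This is always a $\psi$-instance.

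Fix the values and the coins. This fixes the at most $2^h$ calls, while labels and pools remain random. Each count in~\eqref{eq:balanced} is then binomial with mean $r_j|X|$. By~\eqref{eq:tail}, all pools are balanced for the rankings of all calls, except with probability $2^han^3\eta\le n^{-4}$. In this event, Lemma~\ref{lem:standard} gives for every call
\[
\OPT(x)\ \le\ \frac a\kappa\cdot x(R(\sigma,P_1))\ \le\ \frac1\psi\cdot x(R(\sigma,P_1))\enspace.
\]
So the box gives only standard answers, and the run is regular by Lemma~\ref{lem:answer}. Lemma~\ref{lem:welfare} yields the theorem.
\end{proof}

\section{Lower Bound for Adaptive Reductions}
\label{sec:adaptive}

An adaptive reduction can learn the labels in $P_1$ and then move its members to the right windows. To prevent this, we answer every new ranking from a new pool. This alone would not be an approximation algorithm, because the reduction can concentrate the weight on a pool that it has seen before. In this situation the box returns a single layer of the old pool. A layer secures an $\Omega(1/L)$-fraction of the weight, and it keeps the run regular.

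\begin{theorem}
\label{thm:adaptive}
Fix $\delta\in(0,1)$, let $n$ be sufficiently large, let $n^{\delta-1}\le\psi\le1/3$, and set $L=\min\{L^\ast,\lfloor1/(3\psi)\rfloor\}$. Consider a reduction with at most $q\le n^{1-\delta}$ adaptive calls that is Bayesian truthful for the i.i.d.\ prior $\calD_L$. There is a $\psi$-instance such that for $w\sim\calD_L$
\[
\Ex{w(W)}\ \le\ \frac{132\,\psi}L\cdot\Ex{\OPT(w)}\ =\ O\left(\psi^2+\frac{\psi\log\log n}{\delta\log n}\right)\cdot\Ex{\OPT(w)}\enspace.
\]
\end{theorem}

For $\psi>1/3$, a loss of $\Omega(1/\psi)$ holds trivially.

\begin{proof}
Take $h=1$ and $G=a+n^7$. For every ranking $\sigma$, draw an independent uniform index $\gamma(\sigma)\in\{a+1,\ldots,G\}$. On input $x$ with ranking $\sigma$, the box proceeds as follows.
\begin{enumerate}
\item It computes $R=R(\sigma,P_{\gamma(\sigma)})$.
\item If some layer of some pool has weight greater than $2x(R)$, it lets $S$ be a heaviest layer, with ties broken by a fixed order on the subsets of $\calN$. Otherwise it sets $S=R$.
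\item It returns $S$ if $x(S)\ge\psi\cdot\OPT(x)$, and an optimal set otherwise.
\end{enumerate}
For every outcome of labels, pools and $\gamma$, this is a $\psi$-instance. By Lemma~\ref{lem:welfare}, it suffices to show that the run is regular with probability at least $1-n^{-4}$.

\textbf{A reference run.} We compare the real run with a reference run that uses the same values and coins. A pool is \emph{visited} once its index has occurred as $\gamma(\sigma)$ in step~1. In the reference run, step~2 considers only visited pools, including the current one, and $S$ is always returned. If the sequence of answers could not come from any $\psi$-instance, we stop the reference run. So it also has at most $q$ calls.

The \emph{history} before a call consists of the values, the coins, the values of $\gamma$ on earlier rankings, the pools visited so far, and the labels of their members. Let $K$ be the union of these pools. The history determines all earlier reference answers, and hence the next call. It arises by successively revealing independent random variables. So, given the history, the other values of $\gamma$, the unvisited pools and the labels outside $K$ are still independent and have their original distributions.

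We say that a call of the reference run with ranking $\sigma$ \emph{fails} if
\begin{enumerate}
\item[(a)] $\sigma$ is new but $\gamma(\sigma)$ is the index of a pool visited earlier, or
\item[(b)] some pool not visited before this call is not balanced for $\sigma$.
\end{enumerate}

\textbf{Failures are unlikely.} Over the whole run, (a) has probability at most $q^2/n^7\le n^{-5}$. As $rn\ge z$, inequality~\eqref{eq:tail} shows that all pools have at most $2rn$ members, except with probability $G\eta$. For (b) it thus suffices to consider histories with $|K|\le2qrn$. We condition on such a history and on nothing else. By~\eqref{eq:sparse} with $h=1$,
\[
r|K|\ \le\ 2qr^2n\ \le\ 8\lambda^{6L+10}n^{-\delta}\ \le\ 8\lambda^{10}n^{-\delta/7}\ \le\ 1\enspace.
\]
Let $P$ be unvisited. Then $|P\cap K|$ is binomial with mean at most $1$. For each $X$ and $j$ in~\eqref{eq:balanced}, the count $|(X\setminus K)\cap P^j|$ is binomial with a mean between $r_j|X|-1$ and $r_j|X|$. We apply~\eqref{eq:tail} to all these variables. Except with probability $(n^3+1)\eta$, we get $|P\cap K|\le2+z/3$ and, for all $X$ and $j$,
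\[
\bigl|\,|X\cap P^j|-r_j|X|\,\bigr|\ \le\ \left(\frac{r_j|X|}\lambda+\frac z3+1\right)+\left(2+\frac z3\right)\ \le\ \frac{r_j|X|}\lambda+z\enspace.
\]
In total, some call fails with probability at most $n^{-5}+G\eta+qG(n^3+1)\eta\le n^{-4}$.

\textbf{Without failures the runs agree.} Suppose that no call fails. Consider a call $x$ of the reference run, with ranking $\sigma$, standard answer $R$ and reference answer $S$. The pool $P_{\gamma(\sigma)}$ was unvisited before $\sigma$ first occurred, so it is balanced for $\sigma$. All pools that are still unvisited are balanced for $\sigma$ as well. For such a pool $P'$, Lemma~\ref{lem:standard} gives
\begin{equation}
\label{eq:unvisited}
x(W')\ \le\ x(R)/\kappa\ \le\ 2x(R)\qquad\text{for all }W'\in\calW(P')\enspace.
\end{equation}
Hence the layers of unvisited pools play no role in step~2, and the real box computes the same set $S$.

We check that step~3 keeps it. By construction $x(S)\ge x(R)$, and every layer of a visited pool has weight at most $2x(S)$. Any $s$ bidders have weight at most that of the head, which lies in $R$. So for a visited pool $P$, each set in $\calW(P)$ has weight at most $(2L+1)x(S)\le x(S)/\psi$. The pools $P_1,\ldots,P_a$ are never visited. By~\eqref{eq:unvisited}, all other feasible sets therefore have weight at most $a\cdot x(R)/\kappa\le x(S)/\psi$. Thus $x(S)\ge\psi\cdot\OPT(x)$, and the real box returns $S$.

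By induction over the calls, the two runs coincide. Every answer is a standard answer $R(\sigma,P)$ with $P$ balanced for $\sigma$, or a layer of a visited pool. A visited pool is balanced for the ranking of its first visit. By Lemma~\ref{lem:answer}, the run is regular.
\end{proof}

\section{Applications and Results}
\label{sec:applications}

The following statements are for fixed $\delta$ and $\psi\ge n^{\delta-1}$.

\paragraph{Single-Call Auctions}
For $\psi\le1-7/\log n$, the best ratio achievable with one call to a weighted box is $\Theta(\log n/(\psi\log\log n))$, by Theorems~\ref{thm:upper} and~\ref{thm:nonadaptive}. It is the same for all three notions of truthfulness. With an unweighted box, the best ratio is $\Theta(\log n/\psi)$, by~\cite{HK} and Theorem~\ref{thm:unweighted}.

\paragraph{Nearly Exact Algorithms}
For $\psi=1$, the VCG mechanism is a non-adaptive reduction with $n+1$ calls that obtains the optimum. By Theorem~\ref{thm:nonadaptive}, an error of $7/\log n$ in the algorithm already raises the loss of every truthful non-adaptive reduction with polynomially many calls to $\Omega(\log n/\log\log n)$.

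\paragraph{Bayesian Reductions}
Hartline and Lucier~\cite{HL} achieve a loss close to $1$ in expected welfare with polynomially many adaptive calls. So, for Bayesian truthfulness, non-adaptivity cannot be dropped from Theorem~\ref{thm:nonadaptive}, and the number of calls in Theorem~\ref{thm:adaptive} cannot be an arbitrary polynomial. Conversely, our theorems show that every Bayesian truthful reduction with polynomially many calls and with a loss bounded independently of $n$ and $\psi$ must be adaptive and must make more than $n^{1-\delta}$ calls.

\paragraph{Interference Models}
Algorithm~\ref{alg:decoy} applies to every scheduling or routing problem in~\cite{HK} for which a weighted approximation algorithm is available. The lower bounds concern reductions that work for all packing problems. They do not restrict mechanisms that inspect a conflict graph, test feasibility directly, or use the geometry of the SINR model.

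\section{Conclusion}
\label{sec:conclusion}

With a weighted algorithm, the single-call reduction of~\cite{HK} can be improved by a factor of order $\log\log n$. In the range of $\psi$ that we cover, no further improvement is possible through weaker incentives, a known prior, or polynomially many non-adaptive calls. For $\psi\le1/\log n$, even $n^{1-\delta}$ adaptive calls do not help.

Our adaptive construction pays a factor of order $L$ in the guarantee of the box when it returns a single layer. It therefore gives no growing loss for constant $\psi$. It also says nothing about dominant-strategy reductions with $n$ or more adaptive calls.

\begin{thebibliography}{99}
\small

\bibitem{BKS} M.~Babaioff, R.~Kleinberg, and A.~Slivkins. Truthful mechanisms with implicit payment computation. \emph{J.\ ACM}, 62(2), 2015.

\bibitem{BLP} M.~Babaioff, R.~Lavi, and E.~Pavlov. Single-value combinatorial auctions and algorithmic implementation in undominated strategies. \emph{J.\ ACM}, 56(1), 2009.

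\bibitem{BHL} K.~Banihashem, M.~T. Hajiaghayi, and B.~Lucier. Query lower bounds for black-box dominant-strategy truthful reductions. arXiv:2612.35189, 2026.

\bibitem{CIL} S.~Chawla, N.~Immorlica, and B.~Lucier. On the limits of black-box reductions in mechanism design. In \emph{Proc.\ STOC}, 2012. See also arXiv:1109.2067.

\bibitem{CGS} G.~Christodoulou, V.~Gkatzelis, and D.~Schoepflin. Optimal deterministic clock auctions and beyond. In \emph{Proc.\ ITCS}, 2022.

\bibitem{DNS} S.~Dobzinski, N.~Nisan, and M.~Schapira. Truthful randomized mechanisms for combinatorial auctions. \emph{J.\ Comput.\ Syst.\ Sci.}, 78(1), 2012.

\bibitem{DR} S.~Dughmi and T.~Roughgarden. Black-box randomized reductions in algorithmic mechanism design. \emph{SIAM J.\ Comput.}, 43(1), 2014.

\bibitem{FGGS} M.~Feldman, V.~Gkatzelis, N.~Gravin, and D.~Schoepflin. Bayesian and randomized clock auctions. In \emph{Proc.\ EC}, 2022. arXiv:2202.09291.

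\bibitem{GLT} E.~Gergatsouli, B.~Lucier, and C.~Tzamos. The complexity of black-box mechanism design with priors. In \emph{Proc.\ EC}, 2019. arXiv:1906.10794.

\bibitem{HL} J.~D. Hartline and B.~Lucier. Bayesian algorithmic mechanism design. In \emph{Proc.\ STOC}, 2010. arXiv:0909.4756.

\bibitem{HK} M.~Hoefer and T.~Kesselheim. Universally truthful secondary spectrum auctions. arXiv preprint, May 2013.

\bibitem{LS} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{J.\ ACM}, 58(6), 2011.

\bibitem{Mye} R.~Myerson. Optimal auction design. \emph{Math.\ Oper.\ Res.}, 6(1), 1981.

\bibitem{Suk} W.~Suksompong. On black-box transformations in downward-closed environments. arXiv:1707.00230, 2017.

\bibitem{Clock} \emph{Tight approximation bounds for clock auctions}. arXiv:2612.15114, 2026.

\bibitem{WS} C.~A. Wilkens and B.~Sivan. Single-call mechanisms. In \emph{Proc.\ EC}, 2012. arXiv:1011.6134.

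\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Unweighted Packing Algorithms}

An unweighted box can meet its guarantee by always returning the least valuable candidates. The following elementary example makes this precise. We identify a call with its set $M\subseteq\calN$ of candidates.

\begin{theorem}
\label{thm:unweighted}
Fix $\delta\in(0,1)$, let $n$ be sufficiently large, and let $n^{\delta-1}\le\psi\le1$. Every reduction, truthful or not, that makes at most $2^{\psi n^{1-\delta}}$ adaptive calls to an unweighted box has loss $\Omega(\delta\log n)$.
\end{theorem}

\begin{proof}
Let $L=\lfloor(\delta/2)\log n\rfloor$, so that $2^L\le n^{\delta/2}\le\psi n$. For $j=1,\ldots,L$, fix $\lfloor n2^{-j}\rfloor$ bidders of value $2^j$, and give value $1$ to the rest. The total value is at least $Ln/2$. For every value $v$ that occurs, at most $2n/v$ bidders have value at least $v$.

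Let $Q$ contain each bidder independently with probability $1/4$. A set is feasible if it has value at most $3\psi n$ or is contained in $Q$. Then $\Ex{\OPT(w)}\ge Ln/8$.

For a call $M$, sort $M$ by non-decreasing value and let $C(M)$ be the longest prefix of value at most $3\psi n$. The largest feasible subset of $M$ has size $\max\{|C(M)|,|M\cap Q|\}$. The box returns $C(M)$, unless $|C(M)|<\psi|M\cap Q|$, in which case it returns $M\cap Q$. So it has the guarantee $\psi$.

We claim that $|C(M)|\ge\psi|M|/2$. Assume $M\ne\emptyset$, and let $v$ be the largest value among the first $\lceil\psi|M|/2\rceil$ members of $M$. At least $|M|/2$ members have value at least $v$, so $|M|v\le4n$. The value of this prefix is then at most $(\psi|M|/2+1)v\le2\psi n+2^L\le3\psi n$, which proves the claim. Moreover, $C(M)=M$ if $|M|\le3\psi n^{1-\delta/2}$.

Thus the box deviates from $C(M)$ only if $|M|>3\psi n^{1-\delta/2}$ and $|M\cap Q|>|M|/2$. For fixed $M$, Hoeffding's inequality bounds the probability of a deviation by $\exp(-3\psi n^{1-\delta/2}/8)$.

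Now fix the coins and consider the run in which every answer is $C(M)$. Its calls do not depend on $Q$. By a union bound over these calls, it equals the real run with probability at least $1-n^{-2}$. In this event the welfare is at most $3\psi n$ by Lemma~\ref{lem:answer}. As the total value is at most $n^2$, the expected welfare is at most $4\psi n$. For some fixed $Q$, it is therefore at most $(32\psi/L)\cdot\OPT(w)$.
\end{proof}

\end{document}
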